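# How Far Can Tensor Spherical Noise Be Augmented? Sharp Finite de Finetti Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Order determination by data augmentation appends artificial noise slices to a tensor, and its theory relies on the enlarged noise still being spherical. We ask what this requirement implies about the noise distribution. For augmentation in one mode, we compute exactly how far, in relative entropy, noise that admits $r$ further slices can be from a Gaussian mixture. For augmentation in all modes, suppose that a tensor with $P$ entries has a spherical extension whose shortest side is $N$. We show that it is within Hellinger distance of order $P/N$ of a Tucker tensor with Gaussian loadings. For tensors of order three or more, this rate is optimal in all dimensions, even when every mode but one can be augmented without limit. The result is a sharp finite form of the theorems of Aldous and Kallenberg on rotatable arrays. For a $p\times\cdots\times p$ tensor of order $m$ the threshold is $N\asymp p^m$, whereas $N\gg p^2$ always suffices in the corresponding theorem for exchangeable arrays.

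## 1 Introduction

### 1.1 Data augmentation and spherical noise

Samples of images and videos are often modelled as a low-rank tensor signal plus noise, and the ranks must then be estimated. Radojičić, Lietzén, Nordhausen and Virta [17], extending [15], do this by appending artificial noise slices in one mode at a time. They measure how much weight each eigenvector of the resulting scatter matrix puts on the new slices, and obtain a beta distribution for the noise eigenvectors. The reason is a symmetry: the enlarged noise is invariant under rotations that mix the observed slices with the artificial ones.

The model of [17] allows any tensor spherical noise, but the sample-level beta law is stated for Gaussian noise. If the new slices are independent of the old ones, the symmetry holds in no other case, by Maxwell's characterization of the normal distribution. Dependent slices give more freedom. For instance, $t$-distributed noise can be extended by reusing its random scale. Other spherical laws admit only finitely many new slices, or none.

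This raises the question studied here. *How many additional slices must the noise admit before this property alone forces it to have a Gaussian structure?* We show that the answer is the number of entries of the tensor.

### 1.2 Theorems of de Finetti type

The case of unlimited extension is classical. A spherical matrix that can be given any number of further rows has conditionally Gaussian rows [3]. Infinite arrays that are rotation invariant in every mode were characterized by Aldous [1] for matrices and by Kallenberg [12] for all orders, in terms of multiple Wiener–Itô integrals.

Finite versions are available when one mode is extended. For vectors, Diaconis and Freedman [6] obtained the optimal error $p/N$. Diaconis, Eaton and Lauritzen [4] reduced the matrix case to the normal approximation of a $p\times q$ block of a random $N\times N$ orthogonal matrix. Their bound covers square blocks with $p=o(N^{1/3})$. This range was widened to $p=o(N^{1/2})$ in [10] and to $pq=o(N)$ in [11, 19]. The converse in [11] concerns the distance to one Gaussian law, while a converse to a de Finetti theorem must exclude all mixtures. We know of no finite version of the theorems in [1, 12].

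### 1.3 Relation to previous work

Our contributions are the following.

(i) For one mode we find the exact worst-case relative entropy to the Gaussian mixtures, in every dimension, together with an extremal law (Theorem 1). We have not seen this value determined even for vectors.

(ii) We prove a finite de Finetti theorem for tensor spherical laws of any order, with an explicit constant (Theorem 2). The proof applies the reduction of [4] to one mode after another.

(iii) We show that its rate is optimal (Theorems 3 and 4). One might expect extendibility in the other modes to improve the rate. For order at least three it does not, even when that extendibility is unlimited.

The lower bound in (iii) starts from the familiar negative correlation in finite exchangeable sequences [5], applied here to the $2\times2$ minors of the slices. Related polynomial invariants are used in [13] to test invariant random tensors against Gaussian ones.

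### 1.4 Organization of the manuscript

Section 2 defines augmentable noise. Sections 3 and 4 treat augmentation in one mode and in all modes. Section 5 evaluates the thresholds for the data dimensions of [17], and Section 6 lists what remains open. Appendix A contains notation and quoted results, and Appendix B contains the proofs.

## 2 Model

The observations in [17] are independent copies of
$$
\mathcal X=\mathcal M+\mathcal Z\times_{k=1}^m U_k+\mathcal E\in\mathbb R^{p_1\times\cdots\times p_m},
$$
where $U_k$ has $d_k$ orthonormal columns. The noise $\mathcal E$ is *tensor spherical*, meaning that $\mathcal E\times_{k=1}^mO_k\sim\mathcal E$ for all orthogonal $O_1,\dots,O_m$. Our concern is the law of $\mathcal E$, for which we assume no moments. Throughout, $m\ge2$, $p_k\ge2$, and
$$
P=p_1\cdots p_m,\qquad \rho_k=P/p_k .
$$
The *slices* in mode $k$ are the rows of the $p_k\times\rho_k$ flattening $\mathcal E_k$.

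Let $\mathbf r=(r_1,\dots,r_m)$ consist of non-negative integers, and put $N_k=p_k+r_k$. We call $\mathcal E$ *$\mathbf r$-augmentable* if it is distributed as the leading $p_1\times\cdots\times p_m$ block of a tensor spherical $\mathcal T\in\mathbb R^{N_1\times\cdots\times N_m}$. The set $\mathsf A(\mathbf r)$ of such laws decreases in each $r_k$. We write $\mathsf A_k(r)$ when $r_k=r$ and the other entries vanish. The intersections over all $\mathbf r$ and over all $r$ are denoted by $\mathsf A(\infty)$ and $\mathsf A_k(\infty)$.

Membership in $\mathsf A_k(r)$ is what the invariance arguments of [17, 18] use. When the appended slices come from a spherical extension, the part of a sample eigenvector orthogonal to the signal space spans a uniformly distributed line. The new coordinates then carry a $\mathrm{Beta}\{r/2,(p_k-d_k)/2\}$ share of its squared length.

Two classes of laws express what we mean by a Gaussian structure.

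- $\mathsf G_k$ consists of the laws under which the slices in mode $k$ are i.i.d. $\mathcal N(0,\Sigma)$, conditionally on a random and possibly singular $\Sigma$.
- $\mathsf G$ consists of the laws of $\mathcal B\times_{k=1}^mG_k$. Here $\mathcal B$ is a random tensor of any size, and the $G_k$ are standard Gaussian matrices, independent of each other and of $\mathcal B$.

Noise in $\mathsf G$ thus has the same Tucker form as the signal, but its loadings are drawn afresh for each observation. We have
$$
\mathsf G\subset\mathsf A(\infty)\subset\mathsf A_k(\infty)\subset\mathsf G_k. \tag{1}
$$
The first inclusion follows by adding rows to the $G_k$. The last is the result of [3], and is recovered in the proof of Theorem 1.

We use the relative entropy $D$, the total variation distance $d_{TV}$ and the Hellinger distance $d_H$, with both distances normalized to $[0,1]$. The letters $c$ and $C$ denote positive absolute constants.

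## 3 Augmentation in a single mode

Fix $k$ and write $p=p_k$, $q=\rho_k$ and $N=p+r$. For $r\ge q$, let $Z$ be the leading $p\times q$ block of a Haar-distributed $N\times N$ orthogonal matrix. Let $\nu^*\in\mathsf A_k(r)$ be the law of the tensor whose $k$-flattening is $\sqrt N Z$. With $\psi$ denoting the digamma function, put
$$
\kappa=\frac P2\log\frac{2e}{N}+\sum_{i=0}^{q-1}\left[\log\frac{\Gamma(\frac{N-i}2)}{\Gamma(\frac{r-i}2)}-\frac{r-q-1}{2}\Big\{\psi\big(\tfrac{N-i}2\big)-\psi\big(\tfrac{r-i}2\big)\Big\}\right].
$$

**Lemma 1.** *The relative entropy of $\nu^*$ with respect to the standard Gaussian law equals $\kappa$. If $N\ge4P$, then $\kappa\le4P^2/N^2$.*

The next lemma is the reason why no Gaussian mixture approximates $\nu^*$ better than the standard Gaussian does. It is a rotational analogue of Hoeffding's comparison of sampling with and without replacement [9]. A comparison for convex functions of the matrix itself, rather than of its Gram matrix, is given in [20].

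**Lemma 2.** *Let $G$ be a $p\times q$ standard Gaussian matrix. Then $\mathbb E\,\Phi(NZ'Z)\le\mathbb E\,\Phi(G'G)$ for every non-negative convex function $\Phi$ of a symmetric matrix.*

**Theorem 1.**

*(i) If $r\ge\rho_k$, then*
$$
\sup_{\nu\in\mathsf A_k(r)}\ \inf_{\mu\in\mathsf A_k(\infty)}D(\nu\,\|\,\mu)=\kappa .
$$
*The supremum is attained at $\nu^*$, and the value is the same with $\mathsf G_k$ in place of $\mathsf A_k(\infty)$.*

*(ii) If $r<\rho_k$, then $\mathsf A_k(r)$ contains a law that is singular with respect to every member of $\mathsf G_k$.*

There are thus two thresholds. Below $r=\rho_k$, augmentability gives no approximation at all. From there on the worst-case divergence is finite, and it is small once $r\gg P$.

**Remark 1.** Among the laws in $\mathsf A_k(r)$ with unit variance entries, $\nu^*$ also has the flattest scree plot on average. Indeed, the proof of Theorem 1 gives $\mathcal E_k\mathcal E_k'\sim ZSZ'$, where $S=\mathcal T_k'\mathcal T_k$ is independent of $Z$ and has mean $NI_q$. By Jensen's inequality, $\nu^*$ minimizes the expectation of every convex function of the noise scatter matrix, such as its largest eigenvalue.

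## 4 Augmentation in all modes

### 4.1 Approximation by Gaussian Tucker tensors

Simultaneous augmentation is a stronger requirement than augmentation in each mode separately.

**Remark 2.** Let $\mathcal E=ug'$, where $u$ is uniform on the unit sphere of $\mathbb R^p$ and $g\in\mathbb R^p$ is an independent standard Gaussian vector. Since $ug'\sim gu'$, this law lies in $\mathsf A_1(\infty)\cap\mathsf A_2(\infty)$. It is not in $\mathsf A(1,1)$. An extension would have rank one, so $\|\mathcal E\|_F^2\sim R\beta_1\beta_2$ with independent factors and $\beta_i\sim\mathrm{Beta}(p/2,1/2)$. Then $x^{-p/2}\,\mathbb P(\|\mathcal E\|_F^2\le x)\to\infty$ as $x\to0$, which contradicts $\|\mathcal E\|_F^2\sim\chi^2_p$.

When a joint extension does exist, the errors from the individual modes add.

**Theorem 2.** *Let $\nu\in\mathsf A(\mathbf r)$ have the extension $\mathcal T$. Let $\mu\in\mathsf G$ be the law of $\mathcal T\times_{k=1}^m(G_k/\sqrt{N_k})$, where $G_k$ is of size $p_k\times N_k$. Then*
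$$
\max\{d_H(\nu,\mu),\,d_{TV}(\nu,\mu)\}\le4P\sum_{k=1}^m\frac1{N_k}.
$$
*In particular, $\mathsf G$ is dense in $\mathsf A(\infty)$ in both distances.*

### 4.2 An extremal noise distribution

The law $\nu^*$ was built to be augmentable in one mode only, so a converse to Theorem 2 needs another example. Let $m\ge3$, fix a mode $k$, and split the other modes into two non-empty groups. Each slice then becomes a $q_1\times q_2$ matrix, where $q_1q_2=\rho_k$. For $N\ge p_k$, let $\nu_N$ be the law of the tensor with slices
$$
X_i=\sum_{l=1}^N O_{il}\,g_lh_l',\qquad i=1,\dots,p_k. \tag{2}
$$
Here $O$ is an $N\times N$ Haar orthogonal matrix, $g_l\in\mathbb R^{q_1}$ and $h_l\in\mathbb R^{q_2}$ are standard Gaussian vectors, and all are independent.

Formula (2) defines slices for all $i\le N$. Every $2\times2$ minor sums to zero over these $N$ slices, because $O$ is orthogonal and the matrices $g_lh_l'$ have rank one. Corresponding minors of different slices therefore have correlation $-1/(N-1)$. Conditionally i.i.d. slices cannot produce a negative correlation. The tensor contains of the order of $P^2$ pairs of corresponding minors, which is enough to detect a correlation of size $1/P$.

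**Theorem 3.** *Let $m\ge3$.*

*(i) The law $\nu_N$ belongs to $\mathsf A(\mathbf r)$ if and only if $N_k\le N$, whatever the other entries of $\mathbf r$ are.*

*(ii) If $N\ge P$, then for every $\mu\in\mathsf G_k$ and every $\eta>0$,*
$$
d_H(\nu_N,\mu)\ge c\,\frac PN,\qquad d_{TV}(\nu_N,\mu)\ge c_\eta\Big(\frac PN\Big)^{1+\eta},
$$
*where $c_\eta>0$ depends only on $\eta$.*

*(iii) If $p_k\to\infty$, $P/N\to\infty$ and $N\ge\rho_k$, then $\inf_{\mu\in\mathsf G_k}d_{TV}(\nu_N,\mu)\to1$.*

By part (i), each additional slice makes the class of augmentable laws strictly smaller.

### 4.3 The optimal rate

Let $N_{\min}$ and $N_{\max}$ be the smallest and largest of the $N_k$, and let $p_{\min}$ be the smallest of the $p_k$. The worst-case approximation error is
$$
\Delta(\mathbf r)=\sup_{\nu\in\mathsf A(\mathbf r)}\ \inf_{\mu\in\mathsf A(\infty)}d_H(\nu,\mu).
$$

**Theorem 4.**

*(i) If $m\ge3$, then for all dimensions and all $\mathbf r$,*
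$$
c\min\Big\{1,\frac P{N_{\min}}\Big\}\le\Delta(\mathbf r)\le\min\Big\{1,\frac{4mP}{N_{\min}}\Big\}.
$$

*(ii) If $m=2$, the same upper bound holds, and $\Delta(\mathbf r)\ge c\min\{1,P/N_{\max}\}$. If $p_{\min}\ge3$, then also $\Delta(\mathbf r)\ge c\min\{1,p_{\min}^2/N_{\min}\}$.*

For $p\times\cdots\times p$ tensors with $p\ge3$, the rate is therefore $p^m/N_{\min}$ at every order. For arrays that are only exchangeable in each mode, resampling the indices with replacement, as in [5], gives a total variation error of at most $\sum_kp_k^2/N_k$. Hence for $p^2\ll N\ll p^m$, spherical noise is close to an infinitely extendible exchangeable array, yet it may be far from every infinitely extendible spherical one.

The Hellinger rate also determines what can be seen in a sample of size $n$. Let $\Delta_n(\mathbf r)$ be defined as $\Delta(\mathbf r)$, with $d_{TV}(\nu^{\otimes n},\mu^{\otimes n})$ in place of $d_H(\nu,\mu)$.

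**Corollary 1.** *Fix $m\ge3$, and let $n$, $\mathbf r$ and the dimensions vary along any sequence. Then $\Delta_n(\mathbf r)\to0$ if and only if $\sqrt n\,P/N_{\min}\to0$. If $\sqrt n\,P/N_{\min}\to\infty$ and $np_{\min}\to\infty$, then $\Delta_n(\mathbf r)\to1$.*

## 5 Example

The table gives the thresholds for the two settings considered in [17].

| Setting | Dimensions | $n$ | $\rho_1,\rho_2,\rho_3$ | $P$ | $\sqrt n\,P$ |
|---|---|---|---|---|---|
| Simulation | $5\times15\times20$ | 1000 | 300, 100, 75 | 1500 | $4.7\cdot10^4$ |
| Butterfly images | $224\times224\times3$ | 882 | 672, 672, 50176 | 150528 | $4.5\cdot10^6$ |

At most 50 slices are appended in [17], which is below $\rho_k$ in every mode. By Theorem 1(ii), the symmetry behind the beta law is then compatible with noise that is singular to every Gaussian mixture in the augmented mode. For the image data, the threshold in Corollary 1 is of the order of millions of slices.

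## 6 Discussion

We have measured how strongly the possibility of augmentation restricts tensor spherical noise. The answer is exact for one mode, and it is sharp up to constants for all modes when $m\ge3$.

Two refinements remain open. For a single tensor, we obtain the total variation rate only up to the arbitrarily small loss $\eta$ in the exponent. For matrices, our bounds match when $N_1\asymp N_2$ or when $p_1\asymp p_2$ with $p_{\min}\geq 3$, but not in general.

Our results concern the existence of a spherical extension. They do not provide a way to generate one from data with an unknown noise law, and they make no claim about the consistency of the estimator in [17] under non-Gaussian noise.

## Appendix A. Notation and quoted results

The product $\mathcal A\times_kB$ is the tensor whose $k$-flattening is $B\mathcal A_k$. Products in different modes commute. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_j$ for the $L^j$-norm of a random variable.

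The Hellinger distance is given by $d_H^2(\nu,\mu)=1-\int\sqrt{d\nu\,d\mu}$. We have $d_H^2\le d_{TV}\le\sqrt2\,d_H$ and $\max\{d_H,d_{TV}\}\le\sqrt{D/2}$. None of these three quantities increases when a Markov kernel is applied to both laws.

**(F1) Haar blocks** [7, Chapter 7]. Let $N\ge p+q$ and $\gamma=N-p-q-1$. The block $Z$ has the density
$$
\pi^{-pq/2}\prod_{i=0}^{q-1}\frac{\Gamma(\frac{N-i}2)}{\Gamma(\frac{N-p-i}2)}\ \det(I_q-Z'Z)^{\gamma/2},\qquad\|Z\|<1 .
$$
The spectrum of $Z'Z$ is distributed as that of $W_1(W_1+W_2)^{-1}$. Here $W_1,W_2$ are independent standard $q\times q$ Wishart matrices with $p$ and $N-p$ degrees of freedom.

**(F2) Wishart moments.** If $G$ is standard Gaussian with $p$ rows and $A$ is symmetric, then
$$
\mathbb E\{\operatorname{tr}(GAG')\}^2=p^2(\operatorname{tr}A)^2+2p\operatorname{tr}A^2,\qquad
\mathbb E\operatorname{tr}\{(GAG')^2\}=p(\operatorname{tr}A)^2+p(p+1)\operatorname{tr}A^2 .
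$$
For $\gamma>2$, we have $\mathbb EW_2^{-1}=I_q/\gamma$ and, by [21],
$$
\mathbb E(W_2^{-1})_{ij}(W_2^{-1})_{st}=\frac{(\gamma-1)\delta_{ij}\delta_{st}+\delta_{is}\delta_{jt}+\delta_{it}\delta_{js}}{(\gamma+1)\gamma(\gamma-2)} .
$$

**(F3) Functional inequalities.** If $\phi$ is the standard Gaussian law, then $D(\nu\|\phi)\le\frac12\mathbb E_\nu\|\nabla\log(d\nu/d\phi)\|^2$ [8].

Next let $O$ be Haar-distributed on $SO(N)$, $N\ge3$, and let $g$ be an independent standard Gaussian vector. The pair $(\sqrt NO,g)$ satisfies a logarithmic Sobolev inequality, and hence a Poincaré inequality, with an absolute constant [16, Chapter 5]. It follows that every polynomial $Y$ of degree at most 12 in $(O,g)$ satisfies
$$
\|Y\|_j\le K_j\|Y\|_2,\qquad j\ge2, \tag{3}
$$
with $K_j\ge1$ depending only on $j$. To see this, note that the associated generator is the sum of $N^{-1}$ times the Laplacian and the Ornstein–Uhlenbeck operator. It preserves these polynomials, and its eigenvalues on them are bounded by an absolute constant. If $P_t$ is its semigroup, hypercontractivity [8] applied to $Y=P_t(P_t^{-1}Y)$ gives (3).

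We apply these facts to fewer than $N$ rows of $O$, whose law is the same for $SO(N)$ and the full orthogonal group.

**(F4) Anti-concentration** [2]. A non-zero polynomial $Q$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P(|Q|\le\varepsilon\,\mathbb E|Q|)\le C\varepsilon^{1/4}$.

## Appendix B. Proofs of technical results

**Proof of Lemma 1.** By (F1) and the formula for the expected log-determinant of a Wishart matrix,
$$
\mathbb E\log\det(I_q-Z'Z)=\sum_{i=0}^{q-1}\Big\{\psi\big(\tfrac{r-i}2\big)-\psi\big(\tfrac{N-i}2\big)\Big\}.
$$
Together with the density in (F1) and $\mathbb E\|\sqrt NZ\|_F^2=P$, this gives $D(\nu^*\|\phi)=\kappa$.

Now let $N\ge4P$. Since $p+q+3\le 2P$, we have $\gamma-2\ge N/2$. The gradient of the log-density of $Z$ is $s(Z)=-\gamma Z(I_q-Z'Z)^{-1}$. Put $F=Z'Z(I_q-Z'Z)^{-1}$, whose spectrum is distributed as that of $W_1W_2^{-1}$. Then
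$$
\langle s(Z),Z\rangle=-\gamma\operatorname{tr}F,\qquad\|s(Z)\|_F^2=\gamma^2\operatorname{tr}(F+F^2).
$$
By (F2),
$$
\mathbb E\operatorname{tr}F=\frac P\gamma,\qquad\mathbb E\operatorname{tr}F^2=\frac{P\{\gamma(p+q+1)+P+2\}}{(\gamma+1)\gamma(\gamma-2)}.
$$
The first inequality in (F3) therefore gives
$$
2\kappa\le\mathbb E\Big\|\frac{s(Z)}{\sqrt N}+\sqrt NZ\Big\|_F^2
=\frac{P\gamma(\gamma+p)(\gamma+q)}{N(\gamma+1)(\gamma-2)}-P
=P\,\frac{\gamma(p+1)(q+1)+2N}{N(\gamma+1)(\gamma-2)} .
$$
The right-hand side is at most $2P\{(p+1)(q+1)+4\}/N^2\le8P^2/N^2$. ∎

**Proof of Lemma 2.** An $N\times q$ standard Gaussian matrix has the polar decomposition $QW^{1/2}$. Here $Q$ is uniform among the matrices with orthonormal columns, and $W$ is an independent Wishart matrix with mean $NI_q$. Taking the first $p$ rows gives $G\sim ZW^{1/2}$, with $Z$ and $W$ independent.

Put $B=Z'Z$. The matrices $W^{1/2}BW^{1/2}$ and $B^{1/2}WB^{1/2}$ have the same spectrum, and both have laws invariant under orthogonal conjugation. Hence they have the same law, and $G'G\sim B^{1/2}WB^{1/2}$. The conditional mean of the last matrix given $B$ is $NB$, so Jensen's inequality gives the claim. ∎

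**Proof of Theorem 1.** *Upper bound in (i).* Let $\nu\in\mathsf A_k(r)$ have the extension $\mathcal T$. By sphericity, $\mathcal E_k\sim V\mathcal T_k$, where $V$ consists of the first $p$ rows of an independent Haar matrix. Let $\mu\in\mathsf A_k(\infty)\cap\mathsf G_k$ be the law obtained by replacing $V$ with $G/\sqrt N$, where $G$ is $p\times N$ standard Gaussian.

Condition on $\mathcal T$, and write $\mathcal T_k=QS^{1/2}$, where $S=\mathcal T_k'\mathcal T_k$ and $Q$ has $q$ orthonormal columns. Then $VQ\sim Z$, and $GQ$ is standard Gaussian. Thus $\nu$ and $\mu$ are the images of $\nu^*$ and $\phi$ under one Markov kernel, namely right multiplication by an independent copy of $(S/N)^{1/2}$. Lemma 1 gives $D(\nu\|\mu)\le\kappa$.

Letting $r\to\infty$ shows that each $\nu\in\mathsf A_k(\infty)$ is a total variation limit of laws in $\mathsf G_k$. The corresponding laws of $\Sigma$ are tight, because the laws of the slices are. Passing to a weak limit shows that $\nu\in\mathsf G_k$, as stated in (1).

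*Lower bound in (i).* We verify the first-order condition for an optimal mixture, in the manner of [14]. Let $L=d\nu^*/d\phi$, set equal to zero outside the open set $\{\|X\|<\sqrt N\}$, so that $L$ is lower semicontinuous. Let $\phi_\Sigma$ be the law with i.i.d. $\mathcal N(0,\Sigma)$ slices. For invertible $\Sigma$,
$$
\frac{d\phi_\Sigma}{d\phi}(X)=(\det\Sigma)^{-p/2}\exp\Big[\tfrac12\operatorname{tr}\{(I_q-\Sigma^{-1})X'X\}\Big]
$$
is a convex function of $X'X$. By Lemma 2,
$$
\int L\,d\phi_\Sigma=\int\frac{d\phi_\Sigma}{d\phi}\,d\nu^*\le\int\frac{d\phi_\Sigma}{d\phi}\,d\phi=1 .
$$
Fatou's lemma, applied along $\Sigma+\varepsilon I_q$, extends this inequality to singular $\Sigma$. So $\int L\,d\mu\le1$ for every $\mu\in\mathsf G_k$. The variational inequality for relative entropy now yields
$$
D(\nu^*\|\mu)\ge\int\log L\,d\nu^*-\log\int L\,d\mu\ge\kappa .
$$

*Part (ii).* Let $\mathcal T_k$ be uniform among the $N\times q$ matrices with orthonormal columns if $N\ge q$, and with orthonormal rows otherwise. Then $\mathcal T$ is tensor spherical. In both cases the first $p$ rows have operator norm exactly one. In the first case this holds because the last $r<q$ rows annihilate some unit vector. Under each $\phi_\Sigma$, the operator norm has no atom at one. ∎

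**Proof of Theorem 2.** We may assume that all $N_k\ge4P$, since otherwise the bound exceeds one. By sphericity, $\nu$ is the law of $\mathcal T\times_{k=1}^mV_k$, where $V_k$ consists of the first $p_k$ rows of an independent Haar matrix. Replace $V_k$ by $G_k/\sqrt{N_k}$ for $k=1,\dots,m$ in turn.

At step $k$, condition on $\mathcal T$ and on the matrices currently acting in the other modes. These matrices have already reduced the other modes to their observed sizes. The two flattenings to be compared are therefore $V_kA$ and $G_kA/\sqrt{N_k}$, for a fixed matrix $A$ with only $\rho_k$ columns. The first part of the proof of Theorem 1, together with Lemma 1, bounds their relative entropy by $4P^2/N_k^2$. Step $k$ thus changes the law by at most $\sqrt2P/N_k$ in either distance, and the triangle inequality completes the proof. ∎

A gap between means does not by itself separate a law from a class of mixtures, since a rare component can carry a large mean. The following auxiliary result removes this difficulty.

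**Lemma 3.** *Let $Y$ be a statistic, and let $\mu$ be a mixture of laws under each of which $\mathbb EY\ge0$, $\|Y\|_2<\infty$ and (3) holds. Suppose that under $\nu$ we have (3), $\|Y\|_2\le1$ and $\mathbb EY\le-\delta<0$. Then $d_H(\nu,\mu)\ge c\delta$, and $d_{TV}(\nu,\mu)\ge c_j\delta^{j/(j-1)}$ for every integer $j\ge2$.*

**Proof.** Let $\tau(x)=\max\{-1,\min(x,1)\}$, so that $|\tau(x)-x|\le|x|^j$. Put
$$
\varphi(x)=\tau(x)+A\min\{|x|^j,1\},\qquad A=2K_4^4(2K_j)^j .
$$
Fix $t>0$ and a component of $\mu$, and let $s=\|tY\|_2$ under that component. Since $\mathbb EY\ge0$, we have $\mathbb E\tau(tY)\ge-\min\{1,(K_js)^j\}$. The Paley–Zygmund inequality gives $\mathbb P(|tY|\ge s/2)\ge1/(2K_4^4)$, and so
$$
A\,\mathbb E\min\{|tY|^j,1\}\ge(2K_j)^j\min\{(s/2)^j,1\}\ge\min\{(K_js)^j,1\}.
$$
Thus $\mathbb E\varphi(tY)\ge0$ under every component, and hence under $\mu$.

Choose $t$ by $t^{j-1}=\delta/\{2(A+1)K_j^j\}$. Then
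$$
\mathbb E_\nu\varphi(tY)\le-t\delta+(A+1)(K_jt)^j=-t\delta/2 .
$$
As $|\varphi|\le A+1$, this proves the total variation bound.

For the Hellinger bound take $j=2$, so that $t$ is a constant multiple of $\delta$ and $|\varphi(x)|\le(A+1)|x|$. Densities $f$ of $\nu$ and $g$ of $\mu$ satisfy $|f-g|\le(\sqrt f-\sqrt g)^2+2\sqrt f\,|\sqrt f-\sqrt g|$. The Cauchy–Schwarz inequality then gives
$$
t\delta/2\le\int|\varphi(tY)|\,|f-g|\le(A+1)\big(2d_H^2+2\sqrt2\,t\,d_H\big),
$$
which implies $d_H\ge c\delta$. ∎

**Proof of Theorem 3.** Write $p=p_k$ and $q=\rho_k$, and define $X_i$ by (2) for all $i\le N$. Given $O$, each entry is a quadratic Gaussian polynomial with mean zero and variance one, so its moments are bounded uniformly in $N$.

Let $M_i$ be the vector of $2\times2$ minors of $X_i$. It has $J=\binom{q_1}2\binom{q_2}2$ coordinates, where $q^2/16\le J\le q^2$. By the orthogonality of $O$,
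$$
\sum_{i=1}^N(X_i)_{st}(X_i)_{s't'}=\sum_{l=1}^Ng_{ls}\,g_{ls'}\,h_{lt}\,h_{lt'},
$$
which is symmetric in $t$ and $t'$. The $M_i$ are exchangeable, and therefore
$$
\sum_{i=1}^NM_i=0,\qquad\mathbb E\langle M_1,M_2\rangle=-\frac{\mathbb E\|M_1\|^2}{N-1}. \tag{4}
$$
By the Cauchy–Binet formula, each minor has second moment $4\sum_{l<l'}\mathbb E\,O_{1l}^2O_{1l'}^2$. This gives $\mathbb E\|M_1\|^2=2J(N-1)/(N+2)$.

*Part (i).* Take all $N$ slices, and enlarge the $g_l$ and $h_l$ to Gaussian tensors of any size. The result is a tensor spherical extension. Conversely, an extension with $N+1$ slices would, by (4), satisfy
$$
\mathbb E\Big\|\sum_{i=1}^{N+1}M_i\Big\|^2=(N+1)\Big(1-\frac N{N-1}\Big)\mathbb E\|M_1\|^2<0,
$$
which is impossible.

*The test statistic.* For parts (ii) and (iii) we have $N\ge q\ge4$. Define
$$
Y=\sum_{i,j\le p,\ i\ne j}\langle M_i,M_j\rangle .
$$
Under every $\phi_\Sigma$, this is a quartic Gaussian polynomial with mean $p(p-1)\|\mathbb EM_1\|^2\ge0$. Under $\nu_N$,
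$$
\mathbb EY=-\frac{p(p-1)}{N-1}\,\mathbb E\|M_1\|^2\le-c\,\frac{P^2}N. \tag{5}
$$

*Its second moment.* Under $\nu_N$, put
$$
a=\mathbb E\langle M_1,M_2\rangle^2,\qquad b=\mathbb E\|M_1\|^2\|M_2\|^2,\qquad f=\mathbb E\|M_1\|^4 .
$$
Then $b\le f\le Cq^4$. Summing over an index that occurs only once and using (4), we find successively
$$
\mathbb E\langle M_1,M_2\rangle\|M_1\|^2=-\frac f{N-1},\qquad
\mathbb E\langle M_1,M_2\rangle\|M_3\|^2=\frac{f/(N-1)-b}{N-2},
$$
$$
\mathbb E\langle M_1,M_2\rangle\langle M_1,M_3\rangle=\frac{f/(N-1)-a}{N-2},\qquad
\mathbb E\langle M_1,M_2\rangle\langle M_3,M_4\rangle=\frac{2a+b-3f/(N-1)}{(N-2)(N-3)} .
$$
Expanding $Y^2$ gives
$$
\mathbb EY^2\le2p^2a+\frac{4p^3f+p^4(2a+b)}{(N-2)(N-3)}. \tag{6}
$$

We claim that
$$
a\le Cq^2. \tag{7}
$$
Let $x_t$ and $y_t$ be the $t$th columns of $X_1$ and $X_2$, and put $w_l=O_{1l}O_{2l}$, so that $\sum_lw_l=0$. Given $O$ and the $g_l$, the matrices $x_ty_t'$ are independent with common mean
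$$
K=\sum_lw_l\,g_lg_l'=\sum_lw_l(g_lg_l'-I_{q_1}).
$$
Given $O$, each entry of $K$ is a centered quadratic Gaussian polynomial with variance at most $2\sum_lw_l^2$. Since $\|\sum_lw_l^2\|_2\le N\|w_1\|_4^2\le C/N$, the entries of $K$ have $L^4$-norm at most $CN^{-1/2}$.

Index the minors by $\alpha=(\alpha_1,\alpha_2)$, a pair of rows and a pair of columns, and put $\xi_\alpha=M_{1\alpha}M_{2\alpha}$. If $\alpha_2=\{t,u\}$, then $\xi_\alpha$ is a signed sum of four products of an entry of $x_ty_t'$ and an entry of $x_uy_u'$. In $\mathbb E\xi_\alpha\xi_\beta$, we may therefore replace $x_ty_t'$ by $K$ for each column $t$ that belongs to exactly one of $\alpha_2$ and $\beta_2$. Hölder's inequality gives
$$
|\mathbb E\xi_\alpha\xi_\beta|\le CN^{-|\beta_2\setminus\alpha_2|}.
$$
By transposition, the same bound holds with the row pairs. For fixed $\alpha$ and $e\in\{0,1,2\}$, at most $Cq^e$ indices $\beta$ satisfy $\max_i|\beta_i\setminus\alpha_i|=e$. Hence $a\le CJ(1+q/N+q^2/N^2)$, which proves (7).

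*Part (ii).* If $N\ge P$, then (6) and (7) give $\|Y\|_2\le CP$ under $\nu_N$. The statistic is a polynomial of degree 12 in $O$ and the Gaussian vectors, so (3) applies. By (5), Lemma 3 can be used for $Y/(CP)$ with $\delta=cP/N$.

*Part (iii).* Here $p$, $q$ and $N$ all tend to infinity. By the Lindeberg theorem, applied conditionally on $O$, any fixed set of entries converges to independent standard normal variables, and all moments converge as well. Two minors can overlap in only finitely many patterns, so $b/(\mathbb E\|M_1\|^2)^2\to1$. The terms of (6) that do not involve $b$ are $o(P^4/N^2)$. Comparing with (5), we obtain $Y/y_0\to1$ in probability under $\nu_N$, where $y_0=\mathbb E_{\nu_N}Y<0$.

Under each $\phi_\Sigma$ we have $\mathbb E|Y-y_0|\ge|y_0|$. By (F4), the event $\{|Y-y_0|\le\varepsilon|y_0|\}$ has probability at most $C\varepsilon^{1/4}$ under every $\mu\in\mathsf G_k$. Its probability under $\nu_N$ tends to one, and $\varepsilon>0$ is arbitrary. ∎

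**Proof of Theorem 4.** The upper bounds follow from Theorem 2. For the lower bound in (i), choose $k$ with $N_k=N_{\min}$, and apply Theorem 3(i)–(ii) and (1) with $N=\max\{N_{\min},P\}$.

*First lower bound in (ii).* Let $N=\max\{N_{\max},P\}$, $p=p_1$ and $q=p_2$. Let $\nu\in\mathsf A(\mathbf r)$ be the law of the leading $p\times q$ block of $X=\sqrt NO$, where $O$ is a Haar matrix of size $N$. Put $M_i=(X_{is}X_{it})_{s<t\le q}$. These vectors satisfy (4), and each coordinate has second moment $N/(N+2)$. Thus (5) and (6) hold.

With $z_s=X_{1s}X_{2s}$, we have $2\langle M_1,M_2\rangle=(\sum_{s\le q}z_s)^2-\sum_{s\le q}z_s^2$. The $z_s$ are centered and negatively correlated, so $\mathbb E(\sum_{s\le q}z_s)^2\le q$. Now (3) gives (7), and the proof of Theorem 3(ii) applies unchanged.

*Second lower bound in (ii).* Let $p=p_{\min}\ge3$, $s=p-1$ and $N=\max\{N_{\min},p^2\}$. After transposing if necessary, assume that $N_1=N_{\min}$. Let $\nu\in\mathsf A(\mathbf r)$ be the law of $\sqrt NZH$. Here $Z$ is the leading $p_1\times s$ block of a Haar matrix of size $N$, and $H$ is an independent $s\times p_2$ standard Gaussian matrix.

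We use only the leading $p\times p$ block $X$, and truncate $Z$ and $H$ accordingly. By Theorem 2, it suffices to separate $\nu$ from mixtures of the laws of $G_1BG_2'$ with deterministic $B$.

Put $u(A)=(\operatorname{tr}A)^2+2\operatorname{tr}A^2$ and $v(A)=(\operatorname{tr}A)^2-\operatorname{tr}A^2$. For a standard Gaussian $G$ with $p$ rows, (F2) gives
$$
\mathbb Eu(GAG')=p(p+2)u(A),\qquad\mathbb Ev(GAG')=p(p-1)v(A). \tag{8}
$$
Define
$$
Y=\left\{\frac{u(XX')}{p^2(p+2)^2s(s+2)}-\frac{v(XX')}{p^2(p-1)^2s(s-1)}\right\}\mathbf 1\{\det X=0\}.
$$
Suppose that $X=G_1BG_2'$. If $\operatorname{rank}B\ge p$, then $Y=0$ almost surely. Otherwise the indicator equals one and $Y$ is a Gaussian polynomial of degree eight. In that case $A=BB'$ satisfies $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2/s$, and two applications of (8) give
$$
\mathbb EY=\frac{u(A)}{s(s+2)}-\frac{v(A)}{s(s-1)}\ge0 .
$$

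Under $\nu$ the indicator also equals one. A $p\times s$ standard Gaussian matrix is distributed as $W^{1/2}Z$, where $W$ is an independent $p\times p$ Wishart matrix with $N$ degrees of freedom. Applying (8) to $W$ shows that replacing $G$ by $\sqrt NZ$ multiplies the two right-hand sides of (8) by $N/(N+2)$ and $N/(N-1)$, respectively. Hence
$$
\mathbb E_\nu Y=\frac N{N+2}-\frac N{N-1}=-\frac{3N}{(N-1)(N+2)} .
$$

In $Y$, the coefficient of $\operatorname{tr}\{(XX')^2\}$ is $O(p^{-6})$, and that of $\{\operatorname{tr}(XX')\}^2$ is $O(p^{-7})$. The gradient of $Y$ with respect to $(\sqrt NZ,H)$ therefore has Frobenius norm at most $Cp^{-11/2}R^7$, where $R=\max\{\|\sqrt NZ\|,\|H\|\}$. Lemma 2 and the standard bound for the norm of a Gaussian matrix give $\mathbb ER^{14}\le Cp^7$. The Poincaré inequality in (F3) then yields $\operatorname{Var}_\nu Y\le Cp^{-4}$. Since $N\ge p^2$, we get $\|Y\|_2\le Cp^{-2}$ under $\nu$. Lemma 3 applies to $p^2Y/C$ with $\delta=cp^2/N$. ∎

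**Proof of Corollary 1.** The quantity $1-d_H^2$ is multiplicative over products of laws, so
$$
1-\exp\{-n\Delta(\mathbf r)^2\}\le\Delta_n(\mathbf r)\le\sqrt{2n}\,\Delta(\mathbf r).
$$
Theorem 4(i) gives the first claim, and it gives the second along subsequences on which $n\to\infty$. Along subsequences with bounded $n$, we have $p_{\min}\to\infty$ and $P/N_{\min}\to\infty$. Choose $k$ with $N_k=N_{\min}$, and apply Theorem 3(iii) with $N=\max\{N_k,\rho_k\}$ to a single observation. ∎
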